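# A Short Proof of Sure Screening for BanditCR-SIS via Binary Words

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Ouyang, Li, Yu and Meng (2026), which bounds the probability that the algorithm BanditCR-SIS retains every active feature. The algorithm's rank-based score is exactly an average of a statistic of binary words, and inserting one letter changes this statistic by at most one. This fact controls both the mean and the fluctuations of the score. A single union bound then covers all rounds, and shows that the first factor of the stated product is already a lower bound. Ties are allowed, and no smoothness or moment assumption is made. Two separate results determine when the constants can be chosen independently of the distribution.

**Keywords:** Feature screening; Chatterjee's rank correlation; Runs; Bounded differences

## 1 Introduction

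Feature screening reduces a very large set of predictors by ranking them one at a time. Its standard guarantee is the sure screening property of Fan and Lv (2008): all active features survive with probability tending to one. Model-free procedures have been built from distance correlation (Li et al., 2012) and from the rank correlation of Chatterjee (2021); see Chen (2023) and Chen et al. (2026). To save computation, Ouyang et al. (2026) proposed BanditCR-SIS, which eliminates features in rounds on growing subsamples. Their main result, Theorem 3, bounds the probability of success from below by a product with one factor for each round.

A proof must overcome two difficulties. First, the score is biased, and its terms are coupled through both the ordering of the predictor and the ranks of the response. The closest earlier treatment is Chatterjee's consistency proof (2021, Supplement, Section A). It finds the limiting mean using nearest neighbours, Lusin's theorem and the Glivenko–Cantelli theorem, and then makes a separate bounded-differences argument. Second, the rounds share observations, so their probabilities cannot simply be multiplied. For a Pearson-correlation version of the algorithm, under different conditions, Ouyang et al. (2025) sum the errors over the rounds.

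In this paper, we work with binary words in place of ranks. The plan of bounding the mean and then applying bounded differences is Chatterjee's. Expanding ranks into indicators is also familiar (Chatterjee, 2021; Kroll, 2024), and Kroll studies the bias as well. Our word statistic is a centred version of the run count of Wald and Wolfowitz (1940), and Kim et al. (2026) connect runs with a categorical analogue of Chatterjee's coefficient.

Our contribution is to make one insertion inequality do both jobs. It gives the bounded differences, and it reduces the mean to a calculation with independent coin tosses. No nearest-neighbour lemma, empirical-process approximation or conditioning on earlier rounds is needed. Beyond elementary probability, we use only McDiarmid's inequality and the density of step functions in $L^1$. The supplement of Ouyang et al. (2026) was not available to us, so our comparison is with Chatterjee's argument. We use no result from either paper.

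Section 2 recalls the score and the algorithm. Section 3 states three lemmas, Section 4 states and discusses the theorem, and Section 5 concludes. The whole proof of the theorem is Part A of the Supplementary Material below.

## 2 Preliminaries

### 2.1 Chatterjee's Rank Correlation

Let $(X,Y)$ be a pair of real random variables, and let $\mu$ be the law of $Y$. Using a regular conditional distribution, put $g_t(x)=\mathbb P(Y\ge t\mid X=x)$. The numerator of Chatterjee's correlation is
$$\omega=\int \operatorname{var}\big(g_t(X)\big)\,d\mu(t)\in[0,1/4].$$

Take i.i.d. copies $(x_i,y_i)$ of $(X,Y)$. Each observation also carries an independent uniform mark, which breaks ties among the $x_i$. Sort the first $m$ observations so that $x_{(1)}\le\dots\le x_{(m)}$. Let $r_i=\#\{a\le m:y_a\le y_{(i)}\}$ and $\ell_i=\#\{a\le m:y_a\ge y_{(i)}\}$. The score of Ouyang et al. (2026) is
$$\widehat\omega^m=\frac1{m^3}\sum_{i=1}^m\ell_i(m-\ell_i)-\frac1{2m^2}\sum_{i=1}^{m-1}|r_{i+1}-r_i|+\frac{r_m-r_1}{2m^2}.\tag{1}$$
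For features $X_1,\dots,X_p$, we write $\omega_j$ and $\widehat\omega_j^m$ for the quantities attached to $(X_j,Y)$.

### 2.2 The BanditCR-SIS Algorithm

The input consists of $n$ i.i.d. observations, a target size $d<p$ and a parameter $\alpha>0$. The observations are shuffled, which leaves them i.i.d. Start from $\widehat{\mathcal M}_0=\{1,\dots,p\}$. In round $l$, the set $\widehat{\mathcal M}_l$ is formed from the $\lfloor(|\widehat{\mathcal M}_{l-1}|+d)/2\rfloor$ members of $\widehat{\mathcal M}_{l-1}$ with the largest scores $\widehat\omega_j^{n_l}$, where
$$n_l=\left\lceil\frac{n(a_l^2+1)}{a_l^2\sqrt n+1}\right\rceil,\qquad a_l=\frac{\alpha}{1.4^{\,l-1}}.$$
After a deterministic number $k$ of rounds, $d$ features remain. They form the output $\widehat{\mathcal M}_B$. All we need about the schedule is
$$\sqrt n\le n_1\le n_l\le n,\qquad n_1\le(2+\alpha^{-2})\sqrt n.\tag{2}$$

## 3 Method

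### 3.1 A Representation by Binary Words

Let $b$ be a binary word of length $m$ with $s$ ones and with $D$ adjacent pairs reading $10$. Define
$$\Phi(b)=\frac{s(m-s)}m-D\in[-m/2,\;m/4],$$
with $\Phi=0$ for the empty word. A threshold $t$ turns the sorted sample into the word
$$b^m(t)=\big(\mathbb I\{y_{(1)}\ge t\},\dots,\mathbb I\{y_{(m)}\ge t\}\big).$$

**Lemma 1.** *Inserting or deleting one letter changes $\Phi$ by at most $1$. Moreover,*
$$\widehat\omega^m=\frac1{m^2}\sum_{a=1}^m\Phi\big(b^m(y_a)\big).\tag{3}$$

### 3.2 Concentration and Mean

Lemma 1 has two consequences, valid for every law of $(X,Y)$.

**Lemma 2.** *For $u>0$, each of the events $\widehat\omega^m-\mathbb E\widehat\omega^m\le-u$ and $\widehat\omega^m-\mathbb E\widehat\omega^m\ge u$ has probability at most $\exp(-2mu^2/9)$.*

**Lemma 3.** $\liminf_{m\to\infty}\mathbb E\widehat\omega^m\ge\omega$.

## 4 Theoretical Analysis

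Let $\mathcal M$ be the set of active features, which we may assume nonempty. Fix $c,\kappa>0$ and put $\tau=cn^{-\kappa}$. We keep the numbering of the conditions in Ouyang et al. (2026). Their Condition (3) plays no role here, and Condition (1) is used only for limits.

**Conditions.**

(1) $p>n$ and $\log p=O(n^\xi)$ for some $\xi\in(0,1/2-2\kappa)$.

(2) $\omega_j\ge2\tau$ for every $j\in\mathcal M$.

(4) $\{j\in\widehat{\mathcal M}_{l-1}:\widehat\omega_j^{n_l}\ge\tau\}\subseteq\widehat{\mathcal M}_l$ for $l=1,\dots,k$.

Condition (4) concerns the sample, and we write $\mathcal A$ for the event that it holds. Let $m_*$ be the least positive integer such that
$$\mathbb E\widehat\omega_j^m\ge\tfrac34\,\omega_j\qquad\text{for all }j\in\mathcal M\text{ and all }m\ge m_*.$$
This is a definition and not a further assumption: under Condition (2), Lemma 3 shows that $m_*$ is finite. It depends only on the laws of the active pairs $(X_j,Y)$.

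**Theorem 1.** *Assume Condition (2), and let $K=1/36$. There is a constant $C$, depending only on $c,\kappa,\alpha$ and $m_*$, such that for all $n,p,d$,*
$$\mathbb P\big(\mathcal A\cap\{\mathcal M\not\subseteq\widehat{\mathcal M}_B\}\big)\le C|\mathcal M|\exp\{-Kc^2n_1n^{-2\kappa}\}.\tag{4}$$
*In particular, under Conditions (2) and (4),*
$$\mathbb P\{\mathcal M\subseteq\widehat{\mathcal M}_B\}\ge\prod_{l=1}^k\Big[1-C|\mathcal M|\exp\{-Kc^2n_ln^{-2\kappa}\}\Big]_+.\tag{5}$$
*When $n_1\ge m_*$, the constant $C$ can be chosen to depend only on $c,\kappa,\alpha$.*

Each factor in (5) has the form $1-|\mathcal M|\,O(\exp\{-Kc^2n_ln^{-2\kappa}\})$, so (5) is Theorem 3 of Ouyang et al. (2026) with an explicit $K$. Inequality (4) is stronger. It does not involve the number of rounds, and it applies whatever the probability of $\mathcal A$.

**Corollary 1 (Sure screening).** *Assume Conditions (1) and (2), and that $\mathbb P(\mathcal A)\to1$. If the laws of the active pairs are fixed, or more generally if $m_*\le n_1$ for large $n$, then $\mathbb P\{\mathcal M\subseteq\widehat{\mathcal M}_B\}\to1$.*

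The hypotheses hold in ordinary situations, including growing active sets and vanishing signals.

**Remark 1.** If the functions $g_t$ of all active features have total variation at most $T$, then Condition (2) gives $m_*\le n_1$ as soon as $T+2\le cn^{1/2-\kappa}/2$. Jointly Gaussian pairs have $T=1$.

**Remark 2.** If at most $d$ features have $\omega_j>\tau/4$, and $n_1\tau\ge8$, then $\mathbb P(\mathcal A^c)\le np\exp(-n_1\tau^2/18)$.

The original statement does not say whether its implied constant may depend on the law, or whether Condition (4) must hold almost surely. The next two results settle the remaining readings, in which the law varies arbitrarily with $n$. Neither is used to prove Theorem 1.

**Proposition 1.** *If Condition (2) holds and $\mathbb P(\mathcal A)=1$, then $n_1\tau^2<25$. Hence (5) then holds with the absolute constant $C=e$, for every law.*

**Proposition 2.** *Let $\kappa<1/4$, $p=2n$ and $d\le n$. There is a sequence of laws with $|\mathcal M|=1$, satisfying Conditions (1) and (2) for large $n$, such that $\mathbb P(\mathcal A)\to1$ but $\limsup\mathbb P\{\mathcal M\subseteq\widehat{\mathcal M}_B\}\le1/2$.*

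Thus, if Condition (4) is imposed almost surely, the theorem holds uniformly over all laws, but only because that hypothesis excludes large values of $n_1\tau^2$. The informative statement is (4), and there the dependence on the law cannot be removed entirely.

## 5 Conclusion

The screening bound for BanditCR-SIS follows from one property of binary words, a calculation with coin tosses and a union bound. The rate is determined by the first subsample size. Apart from the signal strength, the distribution enters the bound only through $m_*$, the sample size beyond which the active scores have small downward bias.

## Supplementary Material

### A. Proof of the Main Theorem

We use the inequality of McDiarmid (1989). Let $f$ be a function of $m$ independent arguments that changes by at most $\delta$ when any one argument is replaced. Then each of the events $f-\mathbb Ef\ge u$ and $f-\mathbb Ef\le-u$ has probability at most $\exp\{-2u^2/(m\delta^2)\}$.

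**Proof of Lemma 1.** An insertion raises $D$ by $0$ or $1$. Inserting a one raises $s(m-s)/m$ by $(m-s)^2/\{m(m+1)\}\in[0,1]$, and inserting a zero is symmetric. So $\Phi$ changes by at most $1$. (For the empty word it does not change.)

The word $b^m(y_{(i)})$ has $\ell_i$ ones, which accounts for the first term of (1). Positions $i,i+1$ of $b^m(y_a)$ read $10$ exactly when $y_{(i+1)}<y_a\le y_{(i)}$, and this happens for $(r_i-r_{i+1})_+$ indices $a$. The sum of $D$ over the $m$ words is therefore
$$\sum_{i<m}(r_i-r_{i+1})_+=\frac12\sum_{i<m}|r_{i+1}-r_i|-\frac{r_m-r_1}2,$$
which accounts for the other two terms. ∎

**Proof of Lemma 2.** Replace observation $i$, together with its mark. For $a\ne i$, the word $b^m(y_a)$ undergoes one deletion and one insertion, so its value of $\Phi$ changes by at most $2$. For $a=i$, the value changes by at most $3m/4$. By (3), $\widehat\omega^m$ changes by at most $3/m$, and McDiarmid's inequality applies. ∎

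**Proof of Lemma 3.** Let $N=m-1\ge1$. The terms of (3) have equal means. Deleting observation $m$ from the last word costs at most $1$ and makes the threshold $y_m$ independent of the remaining sample. Hence
$$m\,\mathbb E\widehat\omega^m=\mathbb E\Phi\big(b^m(y_m)\big)\ge\int\mathbb E\Phi\big(b^N(t)\big)\,d\mu(t)-1.$$

Fix $t$ and consider $b^N(t)$. Write $g=g_t$, $G=\mathbb Eg(X)$, $\gamma_i=g(x_{(i)})$ and
$$V_N(t)=\mathbb E\sum_{i<N}|\gamma_{i+1}-\gamma_i|.$$
The number $s$ of ones is binomial, so $\mathbb E\,s(N-s)/N=(N-1)G(1-G)$. Given the predictors and marks, the letters are independent with means $\gamma_i$, so
$$\mathbb ED=\mathbb E\sum_{i<N}\gamma_i(1-\gamma_{i+1})\le N\,\mathbb E\big[g(X)(1-g(X))\big]+V_N(t).$$
Subtracting gives $\mathbb E\Phi(b^N(t))\ge N\operatorname{var}(g(X))-\frac14-V_N(t)$. Integrating in $t$ and using $\omega\le1/4$, we obtain
$$\mathbb E\widehat\omega^m\ge\omega-\frac1m\Big(2+\int V_{m-1}(t)\,d\mu(t)\Big).\tag{6}$$

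The $x_{(i)}$ are sorted. So for any function $h$ of finite total variation $\operatorname{TV}(h)$, the triangle inequality gives
$$V_N(t)\le\operatorname{TV}(h)+2N\,\mathbb E|g(X)-h(X)|.\tag{7}$$
Step functions with finitely many steps are dense in $L^1$ of any Borel probability measure on $\mathbb R$. Hence $V_N(t)/N\to0$ for each $t$. Since $V_N(t)/N\le1$, bounded convergence in (6) finishes the proof. ∎

**Proof of Theorem 1.** The scores $\widehat\omega_j^m$ are defined whether or not the algorithm computes them. On $\mathcal A$, a feature can be discarded only when its current score is below $\tau$. Therefore
$$\mathcal A\cap\{\mathcal M\not\subseteq\widehat{\mathcal M}_B\}\subseteq\bigcup_{j\in\mathcal M}\ \bigcup_{m=n_1}^n\{\widehat\omega_j^m<\tau\}.$$

Suppose that $n_1\ge m_*$ and $\kappa<1/4$. Every score in this union has mean at least $3\tau/2$. By Lemma 2 with $u=\tau/2$, the union has probability at most $n|\mathcal M|e^{-2Kn_1\tau^2}$. Since $n_1\ge\sqrt n$, this proves (4) with
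$$C=\sup_{n\ge1}\,n\exp\{-Kc^2n^{1/2-2\kappa}\}<\infty.$$

In the other cases $n_1\tau^2$ is bounded: by $(2+\alpha^{-2})c^2$ if $\kappa\ge1/4$, and by $m_*c^2$ if $n_1<m_*$. A constant $C$ with the stated dependence then makes the right side of (4) at least $1$.

When Condition (4) holds, inequality (4) says that the probability of success is at least the first factor of (5). The other factors lie in $[0,1]$, so (5) follows. ∎

### B. Proofs of the Complementary Results

**Proof of Corollary 1.** For large $n$, the failure probability is at most $\mathbb P(\mathcal A^c)+Cp\exp\{-Kc^2n^{1/2-2\kappa}\}$, with $C$ independent of $n$. The second term tends to zero by Condition (1). ∎

**Proof of Remark 1.** Taking $h=g_t$ in (7), inequality (6) gives $\mathbb E\widehat\omega_j^m\ge\omega_j-(T+2)/m$. For $m\ge\sqrt n$, the subtracted term is at most $\tau/2\le\omega_j/4$. ∎

**Proof of Remark 2.** In the proof of Lemma 3 we also have $\sum_{i<N}\gamma_i\gamma_{i+1}\le\sum_{i\le N}\gamma_i^2$, and so $\mathbb ED\ge N\,\mathbb E[g(X)(1-g(X))]-1$. The same steps in the other direction give $\mathbb E\widehat\omega^m\le\omega+2/m$.

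A feature with $\omega_j\le\tau/4$ thus has mean score at most $\tau/2$ for $m\ge n_1$. By Lemma 2, outside an event of probability $np\exp(-n_1\tau^2/18)$, all such features score below $\tau$ in every round. Then at most $d$ features reach $\tau$ in any round. Each round keeps at least its top $d$ features, so $\mathcal A$ holds. ∎

**Proof of Proposition 1.** Put $m=n_1$ and suppose that $m\tau^2\ge25$. We show that, with positive probability, all $p$ first-round scores are at least $\tau$. Since the first round discards a feature, this contradicts $\mathbb P(\mathcal A)=1$.

Let $q=\lfloor\sqrt m\rfloor$. Since $\tau\le1/8$, we have $q\ge40$. Call an ordered triple of distinct indices $(a,a',a'')$ *good* if $y_a\ge y_{a'}>y_{a''}$. A given triple is good with probability
$$S=\int\operatorname{var}(\mathbb I\{Y\ge t\})\,d\mu(t)\in[2\tau,1/4].$$
The *pattern* of $q$ observations consists of their $p$ feature orderings and the ordering of their responses, with response ties recorded. There are finitely many patterns. By averaging, some pattern $\pi$ of positive probability has at least $q(q-1)(q-2)S$ good triples.

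Split the $m$ observations into $q$ groups with sizes between $q$ and $q+2$. With positive probability, every choice of one observation from each group has pattern $\pi$. This is the usual blow-up argument (cf. Erdős, 1964). Start with singleton groups and enlarge them one at a time. Given the other groups, enlarging a singleton to size $r$ raises the conditional probability to the power $r$, which preserves positivity.

On this event, each group is consecutive in every feature ordering. The responses of any two groups are either all equal or strictly separated, so at any threshold at most one group contains both letters. Every word in (3) therefore has $D\le(q-1)+(q+2)/2\le2\sqrt m$.

Each good triple of $\pi$ yields at least $q^3$ good triples in the sample. So the first term of (1) is at least
$$\frac{q^4(q-1)(q-2)}{m^3}S\ge\frac{q(q-1)(q-2)}{(q+2)^3}S\ge\Big(1-\frac9{q+2}\Big)S\ge S-\frac3{\sqrt m}.$$
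All scores are thus at least $2\tau-5/\sqrt m\ge\tau$, which is the required contradiction.

Hence $Kn_1\tau^2<1$, and with $C=e$ the first factor of (5) is zero. ∎

**Proof of Proposition 2.** We hide the dependence at a scale finer than the sample can resolve, as in the discontinuity phenomenon of Bücher and Dette (2024).

First consider the null model in which $Y,X_1,\dots,X_p$ are independent and uniform on $(0,1)$. Remark 2 gives $\mathbb P(\mathcal A)\to1$. Since the output has $d$ elements, some feature $j_0$ is retained with probability at most $d/p\le1/2$.

Now replace $X_{j_0}$ by $J+Y$, where $J$ is independent of everything else and uniform on $\{1,\dots,n^3\}$. Then $Y$ is the fractional part of $X_{j_0}$. So $\mathcal M=\{j_0\}$ and $\omega_{j_0}=\int_0^1t(1-t)\,dt=1/6$, and Conditions (1) and (2) hold for large $n$.

With probability at least $1-1/n$, the $n$ sampled values of $J$ are distinct. Given this event, the responses and the $p$ feature orderings have exactly their null joint law. The algorithm uses no other information about the data. Hence $\mathbb P(\mathcal A)\to1$, while $j_0$ is retained with probability at most $1/2+1/n$. ∎
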